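# Mixing with Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

When stopping rules are used to draw independent stationary samples from one run of a Markov chain, each sample costs the reset time of Lovász and Winkler. We ask what a sample costs if the run may be inspected first: how dense can an exactly i.i.d. subsequence of the run be? For every finite irreducible chain, the least mean spacing is, within absolute constant factors, the relaxation time plus the average discrepancy of the hitting times. When the discrepancy dominates, the spacing is asymptotic to one half of it, which for lazy reversible chains is asymptotically the area under the total variation curve. This spacing lies in none of the five Lovász–Winkler groups of mixing times. On a general state space, a lazy reversible Harris chain contains an i.i.d. stationary subsequence of positive density if and only if it is geometrically ergodic.

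**Contents**

1. Introduction and preliminaries
2. Mixing times with hindsight
3. Main results
4. Tools
5. Proofs of the main results

## 1 Introduction and preliminaries

A sampling algorithm rarely needs just one sample. Usually it runs a Markov chain for a long time and keeps some of the states it sees. Lovász and Winkler [13, 14] determined how often a state can be kept if the kept states are to be independent and exactly stationary, and if each must be accepted at the moment it appears. The least mean spacing is their *reset time*.

The last requirement concerns the method and has no bearing on the quality of the output. A run can be stored, and a state can be chosen after we have seen what followed it. There is also a structural reason to drop the requirement. An i.i.d. sequence read backwards is still i.i.d., yet time reversal turns the reset time into the *forget time* [14], which may be far smaller. So the reset time cannot be what measures the amount of independence present in a run. In this paper we find the quantity that does.

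One might guess that it is the smaller of the reset and forget times, in which case hindsight would be of little use for reversible chains. In fact it can gain an unbounded factor even there. The reset time is the average row maximum of a matrix of centered hitting times. We show that hindsight replaces the maximum of each row by the mean of its positive part, up to an error controlled by the relaxation time. Our sampling scheme looks ahead for only a bounded number of relaxation times on average, while the matching lower bound allows knowledge of the entire future.

The closest earlier construction we know is Wilson's read-once coupling from the past [18]. It outputs independent exact samples from one forward run, at times that are recognized only afterwards. Its cost is a coalescence time, and hence at least of the order of the worst-case total variation mixing time. On general state spaces, coupling from the past requires uniform ergodicity [8], although Kendall [10] obtained a dominated version for geometrically ergodic chains. These works construct samplers and do not address the optimal spacing.

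The comparison of mixing measures up to constant factors goes back to Aldous [1] and was continued in [4, 9, 13, 16, 17]. Mixing from an average starting state is studied in [19] and the references there. As in [13], our rules may use complete knowledge of the chain, and we count only its steps.

### 1.1 Preliminaries

Except in Theorem 3.5, $X_0,X_1,\ldots$ is an irreducible chain on a finite set $V$ with $|V|\ge2$, transition matrix $M$ and stationary distribution $\pi$. We write $\pi(f)=\sum_i\pi_if(i)$, $\Pi f=\pi(f)$ and $\mu=\pi\times\pi$. Norms and inner products are those of $L^2(\pi)$. A left arrow refers to the reverse chain, whose transition matrix is the adjoint of $M$. A distribution $\rho$ is *warm* if $\rho\le2\pi$. Stopping rules may be randomized.

Let $\tau_A$ be the hitting time of $A$, and let $\mathcal H(\sigma,A)=\mathsf E_\sigma\tau_A$. Put
$$G_{ij}=\mathcal H(i,j)-\mathcal H(\pi,j),\qquad G(\sigma,j)=\sum_i\sigma_iG_{ij}.$$
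We use the following standard facts; see [13, Sections 2.1, 4.1 and 4.4]. The rows and columns of $G$ have $\pi$-mean zero, and $\overleftarrow G=G^{\mathsf T}$. The matrix $Z_{ij}=-\pi_jG_{ij}$ satisfies
$$(I-M)Z=Z(I-M)=I-\Pi,\qquad \Pi Z=Z\Pi=0. \tag{1}$$
If a stopping rule of finite mean length $h$ leads from $\sigma$ to $\rho$, and $\pi_jy(j)$ is its expected number of exits from $j$, then
$$y=h+G(\rho,\cdot)-G(\sigma,\cdot). \tag{2}$$

Following Chatterjee [7], we define the *relaxation time* by
$$\mathcal L=\sup_{f\text{ nonconstant}}\frac{\|f-\pi(f)\|}{\|f-Mf\|}=\|Z\|. \tag{3}$$
Then $\mathcal L=\overleftarrow{\mathcal L}\ge1/2$, and for a reversible chain $\mathcal L=1/(1-\lambda_2)$. Since $G(\sigma,\cdot)=-\overleftarrow Z(\sigma/\pi-1)$, we have
$$(I-\overleftarrow M)G(\sigma,\cdot)=1-\sigma/\pi,\qquad \|G(\rho,\cdot)\|\le\mathcal L\quad\text{for warm }\rho. \tag{4}$$

We write $a\ll b$ or $a=O(b)$ for an inequality up to an absolute constant factor, and $a\approx b$ if $a\ll b\ll a$. Along a sequence of chains, $a\sim b$ means $a/b\to1$. Error terms will involve the increasing concave function
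$$\ell(v)=\mathcal L\ln(2+v/\mathcal L),\qquad\text{which satisfies}\qquad \mathcal L\ll\ell(v)\ll\mathcal L+\sqrt{\mathcal Lv}.$$

### 1.2 Example: looking back

**Example 1.1 (Winning Streak)** On $\{1,\ldots,n\}$, toss a fair coin at each step. Move from $i$ to $\min(i+1,n)$ on heads and to $1$ on tails. The reset time is asymptotic to $n$ [13, Example 2.8].

Now start at $1$ and keep the state just *before* each tail. These states are independent. Each equals $i<n$ with probability $2^{-i}=\pi_i$, so they are exactly stationary. One step of hindsight has reduced the spacing from about $n$ to $2$.

This rule is a stopping rule for the reverse chain, read backwards. In general we will need rules that are not stopping rules in either direction.

## 2 Mixing times with hindsight

### 2.1 Old and new measures: definitions

We first recall some measures from [13]. The least mean length of a stopping rule from $i$ to $\pi$ is $\max_jG_{ij}$. The *mixing time*, *reset time* and *forget time* are therefore given by
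$$\mathcal H=\max_{i,j}G_{ij},\qquad \mathcal I=\sum_i\pi_i\max_jG_{ij},\qquad \mathcal F=\overleftarrow{\mathcal I},$$
the last formula being a theorem of [14]. The *average discrepancy* is
$$\mathcal G=\sum_{i,j}\pi_i\pi_j\,|\mathcal H(i,j)-\mathcal H(\pi,j)|.$$
It is convenient to put
$$g(\sigma)=\sum_j\pi_jG(\sigma,j)^+,\qquad m=\sum_i\pi_ig(i)=\mathcal G/2.$$
By [13, Theorem 3.1 and Corollary 5.2],
$$\mathcal H\approx\max\{\mathcal F,\mathcal I\},\qquad \mathcal F\approx\max_ig(i). \tag{5}$$

**Many samples.** Start the walk from $\pi$. A *sampling scheme* is a sequence of finite random times $0\le T_1\le T_2\le\cdots$ such that $X_{T_1},X_{T_2},\ldots$ are independent with distribution $\pi$. The times may depend on the whole walk and on additional randomness. The *hindsight reset time* is
$$\mathcal R=\inf_{\text{schemes}}\ \liminf_{k\to\infty}\frac{\mathsf ET_k}{k}.$$
Repeating optimal stopping rules shows that $\mathcal R\le\mathcal I$.

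**One sample.** Start the walk from $\sigma$, and let $\mathcal P(\sigma)$ be the infimum of $\mathsf ET$ over all random times $T$ for which $X_T$ has distribution $\pi$. We call $\mathcal P=\max_i\mathcal P(i)$ the *hindsight mixing time*. Clearly $\mathcal P\le\mathcal H$.

### 2.2 Old and new measures: examples

The following three chains are reversible. The computations use results from Sections 3 and 4.

**Example 2.1 (Two States)** Put $d=M_{12}+M_{21}$. Then $\mathcal L=\mathcal I=1/d$ and $\mathcal G=4\pi_1\pi_2/d$. The walk passes from $1$ to $2$ at rate $\pi_1\pi_2d$, while the samples must do so at rate $\pi_1\pi_2$. Lemma 4.5 gives $\mathcal R=1/d$. Thus hindsight gains nothing here, and $\mathcal G/\mathcal R$ can be arbitrarily small.

**Example 2.2 (Biased Path)** On $\{1,\ldots,n\}$, step up with probability $1/3$ and down with probability $2/3$, staying put when the step is impossible. Here $\pi_1>1/2$ and $\lambda_2<2\sqrt2/3$, so $\mathcal L<18$. Lemma 4.1, (4) and (8) give $m\le g(1)+\mathcal H(\pi,1)\le9\mathcal L$. Hence $\mathcal R=O(1)$.

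On the other hand, a rule from $n$ to $\pi$ must cross the path at least half the time. So $\mathcal F=\mathcal I\approx\mathcal H\ge(n-1)/2$.

**Example 2.3 (Cube)** On $\{0,1\}^n$, replace a uniformly chosen coordinate by a fair bit at each step. The optimal stopping rule waits until every coordinate has been chosen [13, Example 1.2], so $\mathcal H=\mathcal I\sim n\ln n$. We have $\mathcal L=n$, and there is total variation cutoff at $\frac12n\ln n$ [12]. It follows that
$$\mathcal R\sim\mathcal P\sim\tfrac12\mathcal G\sim\tfrac12n\ln n.$$
Asymptotically, hindsight saves exactly half the steps. The example also shows that $\mathcal G$, which is listed without proof in the relaxation group of [13], is not equivalent to $\mathcal L$.

## 3 Main results

### 3.1 Many samples

**Theorem 3.1** *For every finite irreducible chain, $\mathcal R\ge\mathcal L/16$ and*
$$\tfrac12\mathcal G-O\big(\sqrt{\mathcal G\mathcal L}\big)\ \le\ \mathcal R\ \le\ \tfrac12\mathcal G+O\big(\ell(\mathcal G)\big).$$
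*Consequently*
$$\mathcal R\approx\mathcal G+\mathcal L,$$
*and $\mathcal R\sim\mathcal G/2$ along any sequence of chains with $\mathcal L=o(\mathcal G)$.*

The scheme proving the upper bound has strictly increasing times, and announces each sample at most $28\mathcal L$ steps after it occurs, on average. The lower bounds use only that each *consecutive pair* of samples has distribution $\mu$. We do not determine whether the error terms are optimal.

Both $\mathcal G$ and $\mathcal L$ are invariant under time reversal, so
$$\mathcal L\ll\mathcal R\approx\overleftarrow{\mathcal R}\ll\min\{\mathcal F,\mathcal I\}.$$
Example 2.3 separates $\mathcal R$ from the relaxation group of [13]. Example 2.2 separates it from the forget and reset groups, and hence from the mixing and maxing groups above them. Thus $\mathcal R$ represents a sixth group.

For reversible chains the leading term has a more familiar form. Let $d(\cdot,\cdot)$ be total variation distance, and let
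$$\mathcal D=\sum_{t\ge0}\sum_i\pi_i\,d\big(M^t(i,\cdot),\pi\big)$$
be the area under the averaged distance curve.

**Theorem 3.2** *If the chain is reversible with nonnegative eigenvalues (for instance, reversible and lazy), then*
$$0\le\mathcal D-\mathcal G/2\ll\ell(\mathcal G).$$
*Hence $\mathcal R\approx\mathcal D+\mathcal L$, and $\mathcal R\sim\mathcal D$ whenever $\mathcal L=o(\mathcal D)$.*

**Corollary 3.3** *If a sequence of lazy reversible transitive chains has total variation cutoff at times $t_n\to\infty$, then $\mathcal R\sim t_n$.*

For such chains, then, an infinite sequence of exactly independent samples costs asymptotically no more per sample than a single approximate one.

### 3.2 One sample

**Theorem 3.4** *For every finite irreducible chain:*

(a) *$g(\sigma)-O(\mathcal L)\le\mathcal P(\sigma)\le g(\sigma)+O(\ell(g(\sigma)))$ for every $\sigma$, and $\mathcal P(\sigma)\le28\mathcal L$ if $\sigma$ is warm;*

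(b) *$\mathcal P\approx\mathcal F$;*

(c) *$\mathcal H\le\mathcal P+\overleftarrow{\mathcal P}+O(\ell(\mathcal H))$.*

For reversible chains with $\mathcal L=o(\mathcal H)$, part (c) gives the prophet inequality
$$\mathcal P\le\mathcal H\le(2+o(1))\mathcal P,$$
and the cube shows that the constant $2$ is best possible. The factor is analogous to the one between separation and total variation mixing [2].

### 3.3 General state spaces

For a general chain we define $\mathcal L\le\infty$ by the supremum in (3), taken over bounded measurable functions that are not $\pi$-a.e. constant.

**Theorem 3.5** *For a positive Harris recurrent chain on a Polish space, the following are equivalent.*

(i) *$\mathcal L<\infty$.*

(ii) *There is a strictly increasing sampling scheme for which $T_k/k$ converges almost surely to a finite limit.*

(iii) *There is a sampling scheme for which $\liminf T_k/k<\infty$ with positive probability.*

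An aperiodic reversible Harris chain is geometrically ergodic exactly when it has an absolute spectral gap in $L^2(\pi)$; see [11, Proposition 1.2]. So for lazy reversible chains, all three conditions are equivalent to geometric ergodicity.

## 4 Tools

### 4.1 Hitting a set

Let $Y$ be independent of the walk and geometric on $\{0,1,\ldots\}$ with mean $t$. Walking for $Y$ steps has transition matrix
$$K_t=\big(I+t(I-M)\big)^{-1}.$$
Since $\langle f,(I-M)f\rangle\ge0$, we have $\|f+t(I-M)f\|\ge t\|(I-M)f\|$. Therefore
$$\|K_tf\|\le(\mathcal L/t)\|f\|\qquad\text{if }\pi(f)=0. \tag{6}$$

Bounds of the following kind are known; see [3] for reversible chains and [9] for a nonreversible version. We include the usual expander-walk proof.

**Lemma 4.1** *For every nonempty $A\subseteq V$ we have $\pi(A)\mathcal H(\pi,A)\le4\mathcal L$. If $\pi(A)\ge1/2$, then $\mathsf E_\pi\exp\big(\tau_A/(50\mathcal L)\big)\le2$.*

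**Proof.** Let $K=K_{2\mathcal L}$. By (6), $\|2K-\Pi\|\le1$. If $Q$ denotes multiplication by $1_{V\setminus A}$, then $\|Q\Pi Q\|=1-\pi(A)$, and so $\|QKQ\|\le1-\pi(A)/2$.

Inspect the stationary walk at the times $\Sigma_k=Y_1+\cdots+Y_k$, $k\ge0$, where the $Y_k$ are independent geometric variables of mean $2\mathcal L$. Let $N$ be the first $k$ with $X_{\Sigma_k}\in A$. Then $\mathsf P(N>k)\le(1-\pi(A)/2)^k$ and $\tau_A\le\Sigma_N$. Wald's identity gives the first assertion.

For the second, let $z=e^{1/(25\mathcal L)}$. Since $\mathcal L\ge1/2$,
$$\phi:=\mathsf Ez^{Y_1}=\big(1-2\mathcal L(z-1)\big)^{-1}\le1.1.$$
The nonnegative martingale $z^{\Sigma_k}\phi^{-k}$ has mean $1$. By optional stopping and Cauchy–Schwarz,
$$\big(\mathsf Ez^{\Sigma_N/2}\big)^2\le\mathsf E\phi^N\le1+0.1\sum_{k\ge0}(1.1\cdot0.75)^k<2.\qquad\square$$

### 4.2 Slow functions

Call $f$ *slow* if $f\le1+Mf$. Maxima and averages of slow functions are slow. By (1), the columns of $G$ are slow, and hence so is the function $i\mapsto g(i)$. By (4), the rows of $G$ are slow for the reverse chain.

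**Lemma 4.2** *If $f$ is slow, then for every real $a$,*
$$\pi\{f\le a\}\cdot\pi\big((f-a)^+\big)\le4\mathcal L. \tag{7}$$
*Consequently, for $v>0$,*
$$\pi\{f\le\pi(f)-v\}\le4\mathcal L/v,\qquad \pi\big(\min\{(\pi(f)-f)^+,v\}\big)\ll\ell(v).$$

**Proof.** The process $f(X_t)+t$ is a submartingale, so for nonempty $A$,
$$f(i)\le\max_Af+\mathcal H(i,A). \tag{8}$$
Taking $A=\{f\le a\}$ and applying Lemma 4.1 gives (7). The next inequality is the case $a=\pi(f)-v$, and the last follows by integrating it. $\square$

Since $g\ge0$ has mean $m$, the lemma gives $\pi((g-m)^+)=\pi((m-g)^+)\ll\ell(m)$. Thus for any weights $0\le w_j\le2\pi_j$,
$$\sum_jw_jg(j)\le m\sum_jw_j+O(\ell(m)). \tag{9}$$

### 4.3 Warming up

The next lemma uses the classical filling rule (see [1, 3]), with twice the usual room at each state.

**Lemma 4.3** *For every $\sigma$ there is a stopping rule from $\sigma$ to a warm distribution, with mean length at most $g(\sigma)+O(\ell(g(\sigma)))$.*

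**Proof.** At each time $0,1,\ldots$ and each state $j$, stop as much of the probability present at $j$ as is possible without letting the total stopped at $j$ exceed $2\pi_j$. Let $\rho_j$ be the total eventually stopped at $j$.

The set $A=\{j:\rho_j<2\pi_j\}$ has $\pi(A)\ge1/2$, and the walk never exits a state of $A$. So the rule has finite mean length $h$, the distribution $\rho$ is warm, and the function $y$ of (2) vanishes on $A$.

By (2) and (4), $y-\overleftarrow My=(\sigma-\rho)/\pi\ge-2$. Hence $-y/2$ is slow for the reverse chain. Apply (7) with $a=-s/2$, where $s>0$. Since $\pi((s-y)^+)\ge s/2$, we get $\pi\{y\ge s\}\le16\mathcal L/s$. Therefore
$$\pi\big((h-y)^+\big)=h-\pi(\min\{y,h\})\ge h-O(\ell(h)).$$
The left side is also at least $h/2$. By (2) and (4), it is at most $g(\sigma)+\mathcal L$. Thus $h\le2g(\sigma)+2\mathcal L$, and substituting this in the error term proves the lemma. $\square$

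### 4.4 Choosing among the visited states

The following lemma is the only place where our schemes use hindsight.

**Lemma 4.4** *Let $\rho\le\alpha\pi$ be a distribution, and let $N=\lceil6\alpha\mathcal L\rceil$. There is a stopping rule $S$ from $\rho$ to $\rho$ with $\mathsf ES=\alpha N$, and a time $T<S$, chosen at time $S$ from the walk so far and coin flips, such that $X_T$ has distribution $\pi$. For $\alpha=2$ we have $\mathsf ES\le28\mathcal L$.*

**Proof.** Mark each time $s\ge1$ with probability $\rho_{X_s}/(\alpha\pi_{X_s})$, using independent coins. Let $S$ be the $N$th marked time, so that $S\ge N$. In a stationary walk a given time is marked with probability $1/\alpha$, and conditionally on being marked its state has distribution $\rho$. Apply Kac's formula to the chain of pairs (state, mark). It shows that $X_S$ has distribution $\rho$, and that the expected number of times $s<S$ with $X_s=j$ is $\alpha N\pi_j$.

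Let $U=\{X_0,\ldots,X_{S-1}\}$. We claim that
$$\mathsf P(U\cap A\ne\emptyset)\ge\pi(A)\qquad\text{for every }A\subseteq V. \tag{10}$$
We may assume that $p=\pi(A)$ lies in $(0,1)$. Put $f=1_A-p$, $\psi=Zf$ and $W=\sum_{s<S}f(X_s)$. Then $\mathsf EW=0$. Since $f=\psi-M\psi$, we have the usual martingale decomposition
$$W=\psi(X_0)-\psi(X_S)+\sum_{s<S}\big(\psi(X_{s+1})-M\psi(X_s)\big).$$
Each of the first two terms has second moment at most $\alpha\mathcal L^2\|f\|^2$. By orthogonality of its increments, the last sum has second moment
$$\alpha N\big(\|\psi\|^2-\|M\psi\|^2\big)=\alpha N\big(2\langle\psi,f\rangle-\|f\|^2\big)\le2\alpha N\mathcal L\|f\|^2.$$
Using $\alpha\ge1$ and the choice of $N$, we obtain
$$\mathsf EW^2\le\Big(\frac13+\frac1{\sqrt3}\Big)^2N^2\|f\|^2\le N^2p(1-p).$$
If $U$ misses $A$, then $W=-Sp\le-Np$. By the one-sided Chebyshev inequality, this has probability at most
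$$\frac{N^2p(1-p)}{N^2p(1-p)+N^2p^2}=1-p.$$
This proves (10).

By the weighted form of Hall's marriage theorem, (10) implies that $U$ can be coupled with a random state $\xi$ of distribution $\pi$ so that $\xi\in U$. At time $S$, draw $\xi$ from its conditional distribution given $U$, and let $T$ be the time of the first visit to $\xi$. Finally, $2\lceil12\mathcal L\rceil\le28\mathcal L$ because $\mathcal L\ge1/2$. $\square$

### 4.5 Counting intervals

Let $F\subseteq V\times V$ contain no pair $(i,i)$. Let $n_t(F)$ be the largest $k$ for which there are times
$$0\le a_1<b_1\le a_2<b_2\le\cdots\le a_k<b_k\le t$$
with $(X_{a_l},X_{b_l})\in F$ for all $l$.

**Lemma 4.5** *If $\limsup n_t(F)/t\le r$ almost surely, then $\mu(F)\le r\mathcal R$.*

**Proof.** Given a scheme, let $\nu_k$ count the indices $l<k$ with $(X_{T_l},X_{T_{l+1}})\in F$. Then $\mathsf E\nu_k=(k-1)\mu(F)$ and $\nu_k\le\min\{n_{T_k}(F),k\}$. For $r'>r$, the variable $W=\sup_t(n_t(F)-r't)$ is almost surely finite, and
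$$\nu_k\le r'T_k+\min\{W,k\}.$$
The last term has expectation $o(k)$. Take expectations, divide by $k$, pass to the lower limit, and let $r'\downarrow r$. $\square$

## 5 Proofs of the main results

### 5.1 A sampling scheme: the upper bound in Theorem 3.1

We divide the walk into rounds. In a round beginning at state $i$, first apply Lemma 4.3 to reach a warm distribution $\rho^{(i)}$. Then apply Lemma 4.4 to $\rho^{(i)}$ and output the state it chooses. The next round begins at the stopping time $S$ of that lemma.

Conditionally on everything that happened before a round, its output has distribution $\pi$. Earlier outputs are known by then, so the outputs are independent.

The first round starts from $\pi$, and each later one from a mixture of the $\rho^{(i)}$. So every round starts from a warm distribution $w$. By (9) and the concavity of $\ell$, its mean length is at most
$$\sum_iw_i\big(g(i)+O(\ell(g(i)))\big)+28\mathcal L\le m+O(\ell(m)).$$
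This proves the upper bound.

### 5.2 Crossings: the bound $\mathcal R\ge\mathcal L/16$

We combine Doob's crossing argument with integration over levels, as in Maz'ya's capacitary inequality. Let $f$ have $0$ as a median under $\pi$, and put $u=f-Mf$. For $c>0$, let $F=\{f\ge2c\}\times\{f\le c\}$.

Set $\xi_s=1$ if there is an $a\le s$ such that $f(X_a)\ge2c$ and $f(X_{s'})>c$ for all $s'\in[a,s]$. Otherwise set $\xi_s=0$. Each completed downcrossing lowers $f$ by at least $c$, so
$$\sum_{s<t}\xi_s\big(f(X_s)-f(X_{s+1})\big)\ge c\,n_t(F)-2\sup|f|.$$
The left side differs from $\sum_{s<t}\xi_su(X_s)$ by a martingale with bounded increments. Moreover, $\xi_s=1$ implies $f(X_s)>c$. By the ergodic theorem, $\limsup n_t(F)/t\le\pi(|u|1_{f>c})/c$ almost surely. Lemma 4.5 now gives
$$\frac c2\,\pi\{f\ge2c\}\le\mathcal R\,\pi\big(|u|1_{f>c}\big).$$
Integrating over $c>0$ yields $\|f^+\|^2\le16\mathcal R\,\pi(|u|f^+)$. Adding the same inequality for $-f$ gives $\|f\|^2\le16\mathcal R\|u\|\|f\|$. Hence
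$$\|f-\pi(f)\|\le\|f\|\le16\mathcal R\|f-Mf\|.$$
Every function has median $0$ after subtracting a constant, so $\mathcal L\le16\mathcal R$.

### 5.3 Close pairs: the remaining bound in Theorem 3.1

Put $\kappa=m/\mathcal L$. We may assume that $\kappa$ exceeds a large absolute constant, since otherwise $m\ll\sqrt{m\mathcal L}$ and there is nothing to prove. We will find a small set $D$ of pairs such that, for about $m$ steps on average, *every* pair of states visited, taken in time order, lies in $D$. Consecutive samples seldom form a pair in $D$, and this will force them apart.

Set
$$t=\kappa^2\mathcal L,\qquad v=\kappa^5\mathcal L,\qquad \delta=\kappa^{-2},\qquad K=K_t.$$
The walk is stationary, and $Y$ is an independent geometric time of mean $t$.

**Lemma 5.1** *The set $C=\{(i,j):G_{ij}<-v\}$ satisfies $\mu(C)\le4\kappa^{-5}$ and*
$$t\,\mathsf P\big((X_0,X_Y)\in C\big)\ge m-O(\ell(m)).$$

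**Proof.** Apply Lemma 4.2, for the reverse chain, to each row of $G$. This gives the bound on $\mu(C)$. Since the negative part $G^-$ has $\mu$-mean $m$ and $\ell(v)\le5\ell(m)$, it also gives
$$\sum_{(i,j)\in C}\pi_iZ_{ij}\ge m-\sum_{i,j}\pi_i\pi_j\min\{G_{ij}^-,v\}\ge m-O(\ell(m)). \tag{11}$$
Multiplying $I-K=tK(I-M)$ by $Z$, we get
$$t(K-\Pi)=Z-KZ. \tag{12}$$

For a matrix $B$, write $[B]=\frac12\sum_{i,j}\pi_i|B_{ij}|$. The absolute values in row $j$ of $Z$ sum to $2g(j)$. Thus $[KZ]\le[Z]=m$, and (12) gives $[K-\Pi]\le2m/t$.

We use this to improve the bound on $[KZ]$. The weights $w_j=\sum_i\pi_i|K_{ij}-\pi_j|$ satisfy $w_j\le2\pi_j$ and $\sum_jw_j\le4m/t$. By (9),
$$[KZ]=[(K-\Pi)Z]\le\sum_jw_jg(j)\le4m^2/t+O(\ell(m))\ll\ell(m).$$
Now sum (12) over $C$ with weights $\pi_i$, and use (11). $\square$

Next we pass from the two ends of the walk to all pairs of times between them.

**Lemma 5.2** *There is a set $D\subseteq V\times V$ with $\mu(D)\le4/\kappa$ such that the stopping time*
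$$\Gamma=\min\{b:\ (X_a,X_b)\notin D\text{ for some }0\le a\le b\}$$
*satisfies $\mathsf E_\pi\Gamma\ge m-O(\ell(m))$.*

**Proof.** Define
$$C'=\Big\{(i,j):\sum_kK_{jk}1_C(i,k)>\delta\Big\},\qquad D=\Big\{(i,j):\sum_k\overleftarrow K_{ik}1_{C'}(k,j)>\delta\Big\}.$$
Two applications of Markov's inequality give $\mu(D)\le\mu(C)/\delta^2\le4/\kappa$. Consider the events
$$\begin{aligned}
E_1&=\{(X_0,X_Y)\in C\},\\
E_2&=\{(X_0,X_b)\in C'\text{ for all }b\le Y\},\\
E_3&=\{(X_a,X_b)\in D\text{ for all }a\le b\le Y\}=\{Y<\Gamma\}.
\end{aligned}$$

Let $b$ be the first time with $(X_0,X_b)\notin C'$. Condition on $b\le Y$ and on the walk up to $b$. Since $Y$ is memoryless, $X_Y$ has distribution $K(X_b,\cdot)$, so $E_1$ has conditional probability at most $\delta$. Hence $\mathsf P(E_1\setminus E_2)\le\delta$.

Now read the walk backwards. The sequence $X'_r=X_{Y-r}$, $0\le r\le Y$, is the stationary reverse chain run for an independent geometric time. If $E_3$ fails, let $r$ be the first index such that $(X'_r,X'_s)\notin D$ for some $s\le r$, and take the least such $s$. Condition on the backward walk up to $r$. Then $X_0=X'_Y$ has distribution $\overleftarrow K(X'_r,\cdot)$. The event $E_2$ requires $(X_0,X'_s)\in C'$, which has conditional probability at most $\delta$. Hence $\mathsf P(E_2\setminus E_3)\le\delta$.

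Each value of $Y$ has probability at most $1/t$. Therefore
$$\mathsf E_\pi\Gamma\ge t\,\mathsf P(E_3)\ge t\,\mathsf P(E_1)-2t\delta.$$
Since $t\delta=\mathcal L$, Lemma 5.1 completes the proof. $\square$

It remains to count intervals. Since $D\ne V\times V$, the time $\Gamma$ has finite variance from every starting state. Let $\gamma(i)=\mathsf E_i\Gamma$. A pair outside $D$ seen from time $1$ onward is also seen from time $0$ onward, so $\gamma$ is slow. Put
$$m'=\pi(\gamma)-\sqrt{m\mathcal L},\qquad F=\{(i,j)\notin D:\ \gamma(j)>m'\}.$$
By Lemma 5.2, $m'\ge m-O(\sqrt{m\mathcal L})>0$. By Lemma 4.2,
$$\mu(F)\ge1-4/\kappa-4/\sqrt\kappa\ge1-8/\sqrt\kappa>0.$$
If $(i,i)\notin D$, then $\gamma(i)=0$. So $F$ contains no diagonal pair.

Choose intervals greedily: let $S_0=0$, and let $S_{k+1}$ be the least $b$ such that $(X_a,X_b)\in F$ for some $a\in[S_k,b]$. By induction, the $k$th interval of any family counted by $n_s(F)$ ends no earlier than $S_k$.

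Let $\Gamma_k$ be the value of $\Gamma$ for the walk started at time $S_k$. Then $\Gamma_k\le S_{k+1}-S_k$, and the variables $\Gamma_k-\gamma(X_{S_k})$ are martingale differences with bounded variances. Moreover, $\gamma(X_{S_k})>m'$ for $k\ge1$. The martingale strong law gives $\liminf S_k/k\ge m'$, and so $\limsup n_s(F)/s\le1/m'$ almost surely. By Lemma 4.5,
$$\mathcal R\ge(1-8/\sqrt\kappa)\,m'\ge m-O\big(\sqrt{m\mathcal L}\big).$$

This bound gives $\mathcal R\gg m+\mathcal L$ when $\kappa$ is large, and Section 5.2 gives the same when $\kappa$ is bounded. The proof of Theorem 3.1 is complete. $\square$

### 5.4 The area formula: proof of Theorem 3.2

Under the hypotheses, $Z=\sum_{t\ge0}(M^t-\Pi)$. The triangle inequality gives $m\le\mathcal D$.

For the other direction we use a maximal function, in the spirit of [6]. Let $\lambda=1-1/\mathcal L$ and $L=\lceil\mathcal L\rceil$. For $f=1_A-\pi(A)$ and an integer $r\ge1$, put $f_r=\sup_{s\ge rL}|M^sf|$. Then $f_r\le1$. When $s\ge L$, the function $x^s(1-x)$ increases on $[0,\lambda]$, so
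$$\|f_r\|\le\sum_{s\ge rL}\|M^s(I-M)f\|\le\lambda^{rL}\|f\|\le\tfrac12e^{-r}. \tag{13}$$

Fix a starting state $i$, and write $d_i(t)=d(M^t(i,\cdot),\pi)$. Let $\Gamma$ now be the rule of Lemma 4.3, with mean length $h$. Put $J=\lceil\Gamma/L\rceil$ and $p_k=\mathsf P(J=k)$. The distribution of $X_\Gamma$ is warm. For $k<n$, the strong Markov property, Cauchy–Schwarz and (13) therefore give
$$\mathsf E[f(X_{nL});J=k]\le\mathsf E[f_{n-k}(X_\Gamma);J=k]\le\min\{p_k,\sqrt{p_k}\,e^{-(n-k)}\}.$$
Maximizing over $A$, we get
$$d_i(nL)\le\mathsf P(J\ge n)+\sum_{k<n}\min\{p_k,\sqrt{p_k}\,e^{-(n-k)}\}.$$

Comparison with an integral shows that $\sum_{r\ge1}\min\{p,\sqrt p\,e^{-r}\}\le p\,(1+\frac12\ln(1/p))$. The entropy of $J$ is at most that of a geometric variable with the same mean, and hence at most $1+\ln(1+\mathsf EJ)$. Since $d_i$ is nonincreasing and $L\,\mathsf EJ\le h+L$, it follows that
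$$\sum_{t\ge0}d_i(t)\le L\sum_{n\ge0}d_i(nL)\le h+O(\ell(h))\le g(i)+O(\ell(g(i))).$$
Averaging over $i$ gives $\mathcal D\le m+O(\ell(m))$. The remaining assertions follow from Theorem 3.1. $\square$

**Proof of Corollary 3.3.** By transitivity, $d_i(t)=d(t)$ does not depend on $i$. We use the standard inequalities $d(kt)\le(2d(t))^k$ and $\lambda^t\le2d(t)$; see [12]. Together with cutoff, the first gives $\mathcal D\sim t_n$ and the second gives $\mathcal L=o(t_n)$. $\square$

### 5.5 One sample: proof of Theorem 3.4

**(a)** The upper bounds follow from Lemmas 4.3 and 4.4. For the lower bound, let $A=\{j:G(\sigma,j)>0\}$ and $\psi=-Z1_A$. Then $\sum_i\sigma_i\psi(i)=g(\sigma)$, $\pi(\psi)=0$ and $\|\psi\|\le\mathcal L/2$. By (1), both $\psi$ and $-\psi$ are slow. The set $B=\{\psi\le\mathcal L\}$ has $\pi(B)\ge3/4$, and (8) gives
$$g(\sigma)\le\mathcal L+\mathsf E_\sigma\tau_B.$$
It suffices to show that $\mathsf E_\sigma\tau_B\le\mathsf ET+O(\mathcal L)$ whenever $X_T$ has distribution $\pi$.

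Put $L=50\mathcal L$, $\phi(i)=\mathsf E_ie^{\tau_B/L}$ and $B_k=\{\phi\le e^k\}$ for $k\ge0$. Each $B_k$ contains $B$. By the strong Markov property,
$$W=\sum_{k\ge0}\exp\big((\tau_B-\tau_{B_k})/L-2k\big)$$
has mean at most $\sum_ke^{-k}<2$. Let $J=\lceil\ln\phi(X_T)\rceil$. Then $\tau_{B_J}\le T$, so
$$\tau_B-T\le L(2J+\ln W).$$
Jensen's inequality and Lemma 4.1 give $\mathsf EJ\le1+\ln2$ and $\mathsf E\ln W\le\ln2$. This proves (a).

**(b)** Section 5.2, applied to the reverse chain, gives $\mathcal L\le16\overleftarrow{\mathcal I}=16\mathcal F$. With (a) and (5), this shows that $\mathcal P\ll\mathcal F$.

Conversely, let $\pi(B)\ge1/2$ and $p>\mathcal P$. From any state there is a time $T$ with $\mathsf ET\le p$ and $\mathsf P(X_T\in B)\ge1/2$. Thus the walk hits $B$ within $4p$ steps with probability at least $1/4$. It follows that $\mathcal H(i,B)\le16\mathcal P$ for all $i$.

By (8), applied to $\psi$ and $-\psi$, the function $\psi$ from (a) is everywhere within $16\mathcal P$ of a median. Its mean is zero, so $g(\sigma)\le32\mathcal P$ for every $\sigma$. Now (5) gives $\mathcal F\ll\mathcal P$.

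**(c)** Apply Lemma 4.3 to the chain from $i$ and to the reverse chain from $j$. Let the two rules have mean lengths $h,h'$ and warm targets $\rho,\rho'$. Using $y\ge0$ in (2) for each rule, and then (4), we get
$$G_{ij}\le h+G(\rho,j)\le h+h'+\big\langle\rho/\pi-1,\ \overleftarrow G(\rho',\cdot)\big\rangle\le h+h'+\mathcal L.$$
Since $g(i)\le\mathcal H$, Lemma 4.3 and (a) give $h\le\mathcal P+O(\ell(\mathcal H))$. Likewise $h'\le\overleftarrow{\mathcal P}+O(\ell(\mathcal H))$. Maximize over $i$ and $j$. $\square$

### 5.6 General state spaces: proof of Theorem 3.5

Clearly (ii) implies (iii).

Assume (iii), and choose $R<\infty$ such that $\liminf T_k/k\le R$ with positive probability. In the notation of Lemma 4.5, $\nu_k/k\to\mu(F)$ almost surely and $\nu_k\le n_{T_k}(F)$. So that lemma holds with $R$ in place of $\mathcal R$. Section 5.2 then applies to every bounded measurable $f$ and gives $\mathcal L\le16R$.

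Assume (i). By (3), $I-M$ is bounded below on the mean-zero subspace of $L^2(\pi)$. By the mean ergodic theorem its range is dense there. So $Z$ exists, has norm $\mathcal L$, and (6) holds.

Lemma 4.4 also holds, with the same proof, once Hall's theorem is replaced by Artstein's theorem [5]. The form we need is this: if a random nonempty compact subset $U$ of a Polish space satisfies (10) for all Borel sets $A$, then it can be coupled with a point $\xi\in U$ of distribution $\pi$.

In place of Lemma 4.3 we use the splitting construction of Athreya–Ney and Nummelin. Let $K=K_{2\mathcal L}$. The existence of small sets [15, Chapter 5] provides a set $A$ with $\pi(A)>0$, a distribution $\rho$ and an $\varepsilon>0$ such that $K(x,\cdot)\ge\varepsilon\rho$ for all $x\in A$. Integrating against $\pi$ gives $\rho\le\pi/(\varepsilon\pi(A))$.

Inspect the walk at geometric intervals, as in Lemma 4.1. When two consecutive inspections show $x\in A$ and then $x'$, stop with probability
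$$\varepsilon\,\frac{d\rho}{dK(x,\cdot)}(x').$$
From any starting point, the state at which this rule stops, given that it stops, has distribution $\rho$. The transitions that do not stop have kernel $K'(x,\cdot)=K(x,\cdot)-\varepsilon1_A(x)\rho$.

We claim that $\|K'\|<1$. Otherwise there are $f_n\ge0$ with $\|f_n\|=1$ and $\|K'f_n\|\to1$. By (6),
$$\|K'f_n\|^2\le\|Kf_n\|^2\le\pi(f_n)^2+\tfrac14\big(1-\pi(f_n)^2\big).$$
Hence $f_n\to1$ in $L^2(\pi)$, and so $\|K'1\|=1$. This contradicts $K'1=1-\varepsilon1_A$. The claim and Wald's identity show that the rule has finite mean length from $\pi$, and therefore also from $\rho$.

Let each round consist of this rule followed by the rule of Lemma 4.4. As in Section 5.1, the outputs are independent with distribution $\pi$, and their times are strictly increasing. Every round after the first starts from $\rho$, so the lengths of these rounds form a stationary integrable sequence. The ergodic theorem gives (ii). $\square$
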